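# The Perfect Matching Polytope Has No Lift with Polynomially Many Edge Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyhedron with few edge directions can have exponential extension complexity, as matroid polytopes show. We ask whether such polyhedra, in any dimension and with any number of facets, can do the work of the odd set and blossom inequalities. We prove that if the perfect matching polytope of $K_n$ is an affine image of an affine section of a pointed polyhedron with $m$ edge directions, then $m\ge n^{\Omega(\log n/\log\log n)}$. For fixed $\varepsilon>0$, the bound extends to all polyhedral relaxations that violate no odd set inequality by more than $n^{-\varepsilon}$. It also holds for polyhedral relaxations of the TSP that satisfy the $(h,t)$-uniform comb inequalities, for fixed $h<t$. The main tool is a comparison inequality for polytopes that uses only their edge directions. Our bound is not exponential, and we show that our way of applying this inequality cannot give more than $n^{O(\log n)}$.

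## 1. Introduction

An extended formulation writes a polytope $P$ as a projection of another polyhedron. The least number of inequalities needed is the extension complexity $\operatorname{xc}(P)$. Building on Yannakakis [18], Fiorini et al. [6] proved that it is superpolynomial for the TSP polytope. Rothvoß [15] then obtained the bound $2^{\Omega(n)}$ for the perfect matching polytope. This bound has been extended to close approximations [4] and to semidefinite formulations [11].

Matching is solvable in polynomial time, so these results also expose a weakness of the measure. Avis and Tiwary [2] therefore proposed the $\mathcal H$-free extension complexity, in which a class $\mathcal H$ of valid inequalities costs nothing. In [3] they showed that the TSP polytope stays hard when $\mathcal H$ consists of the blossom or the simple comb inequalities. The hardness in their proofs comes from a copy of the matching slack matrix inside each class of $(h,t)$-uniform combs.

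This leads to the question of which free constraints can replace the odd set inequalities. One would like to allow auxiliary variables, and to specify the free constraints by a structural property instead of a list. A classical property of this kind is having few edge directions [10]. The optimal vertices of such a polytope depend only on the signs of the objective along these directions, as in the greedy algorithm.

We define the *direction complexity* $\operatorname{dc}(P)$ as the least number of edge directions of a pointed polyhedron from which $P$ is obtained by an affine section followed by an affine map. It never exceeds $\operatorname{xc}(P)$. It is polynomial for submodular and bisubmodular polytopes and for $0/1$ polytopes on which local search with boundedly many flips is exact. It remains polynomial under polynomially many intersections. Some of these polytopes have no small linear or semidefinite formulation [12, 14], so the lower bounds above do not apply to this measure.

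Our main result is that, for even $n$,
$$\operatorname{dc}(\mathrm{PM}_n)\ \ge\ n^{\Omega(\log n/\log\log n)}.$$
The bound tolerates an additive error $n^{-\varepsilon}$ in the odd set inequalities, for fixed $\varepsilon>0$. Through the construction of [3] it passes to the $(h,t)$-uniform combs, with $n/t$ in place of $n$. The directions may be arbitrary real vectors, and no symmetry, integrality or exchange axiom is assumed. We know of no earlier superpolynomial bound for matching in this model.

The proof rests on a comparison inequality (Lemma 2). It is modelled on the Sudakov–Fernique inequality for Gaussian processes (see [8]), and is related to Razborov's bound on submodular complexity measures [13]. We also use two ideas from earlier lower bounds: a random restriction that leaves only low-degree behaviour, as in Chan et al. [5], and the conflict between linear and superlinear growth of slacks, as in Rothvoß [15].

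Section 2 gives the definitions. Section 3 explains why the obvious method fails for matching. Section 4 develops the tools and proves the main lemma. Section 5 derives the results for matching, combs and $\mathcal H$-free extension complexity, and shows the limit of the method.

## 2. Definitions

### 2.1 Odd set and comb inequalities

For even $n$, let $\mathrm{PM}_n$ be the convex hull of the perfect matchings of $K_n$. Let $\mathrm{TSP}_n$ be the convex hull of the tours of $K_n$. We write $\delta(U)$ for the set of edges with exactly one end in $U$.

For $|U|$ odd, the *odd set inequality* is $x(\delta(U))\ge1$. Its slack at a perfect matching $M$ is
$$\operatorname{sl}(U,M)=|\delta(U)\cap M|-1.$$

A *comb* has a handle $H$ and an odd number $q\ge3$ of disjoint teeth $T_1,\dots,T_q$, each meeting both $H$ and its complement. As in [3], we require a vertex of $H$ outside all teeth. Every tour satisfies
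$$x(\delta(H))+\sum_{i=1}^q x(\delta(T_i))\ge 3q+1 .$$
The comb is *$(h,t)$-uniform* if $|T_i|=t$ and $|T_i\cap H|=h$ for all $i$. The case $(1,2)$ gives blossom, or 2-matching, inequalities.

### 2.2 Lifts and edge directions

An *edge direction* of a pointed polyhedron is a line through the origin parallel to one of its edges, bounded or not. A *lift* of a polyhedron $P$ is a representation $P=\pi(Q\cap L)$, where $Q$ is a pointed polyhedron, $L$ is an affine subspace and $\pi$ is an affine map. Thus $\operatorname{dc}(P)$ is the least number of edge directions of $Q$ in a lift of $P$.

A polytope with $r$ facets is affinely isomorphic to a section of $\mathbb R^r_+$, so $\operatorname{dc}(P)\le\operatorname{xc}(P)$ for polytopes $P$. Sections and affine images do not increase $\operatorname{dc}$. Taking the product of two lifts gives
$$\operatorname{dc}(P_1\cap P_2)\le \operatorname{dc}(P_1)+\operatorname{dc}(P_2).\tag{1}$$

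The following polytopes in $\mathbb R^d$ have few edge directions.

- Polymatroids, base polytopes and bisubmodular polytopes have all their edges parallel to vectors $e_i$ or $e_i\pm e_j$ [1, 7].
- A Minkowski summand of a zonotope with $m$ generators has at most $m$ edge directions.
- Suppose that for every linear objective on $X\subseteq\{0,1\}^d$, a point that is optimal within Hamming distance $p$ is optimal in $X$. Then adjacent vertices of $\operatorname{conv}X$ differ in at most $p$ coordinates, so there are at most $(2d+1)^p$ edge directions.

Sections can create exponentially many new directions, as they do for bipartite matching and matroid intersection. Counting the edge directions of $P$ itself therefore does not bound $\operatorname{dc}(P)$ well.

### 2.3 Polynomials on subsets

Functions on the subsets of a finite set $\Omega$ have the orthonormal basis $\chi_T(W)=(-1)^{|T\cap W|}$. A function has *degree at most $k$* if it is a combination of the $\chi_T$ with $|T|\le k$. Norms refer to the uniform distribution. For such a function $P$ and $q\ge2$, the hypercontractive inequality [9, Theorem 9.21] states that
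$$\|P\|_q\le (q-1)^{k/2}\|P\|_2.\tag{2}$$

We write $\mathbb E_{\rm odd}$ for the average over the odd subsets of $\Omega$. For functions of degree less than $|\Omega|$, it equals the average over all subsets. If $\varphi$ is defined on the odd subsets, put
$$\varphi^{\le k}=\sum_{|T|\le k}\mathbb E_{\rm odd}[\varphi\chi_T]\,\chi_T .$$
This function is defined on even subsets too, and the definition makes sense for vector-valued $\varphi$. If $2k<|\Omega|$ and $\varphi$ is the restriction of a function $P$ of degree at most $k$, then $\varphi^{\le k}=P$.

## 3. Motivation

There is a simple way to bound the direction complexity from below.

**Proposition 1.** *For every $v\in P$, the radial cone $\operatorname{cone}(P-v)$ has an extended formulation with at most $2\operatorname{dc}(P)$ inequalities.*

*Proof.* Take an optimal lift and a preimage $x\in Q\cap L$ of $v$. Let $F$ be the smallest face of $Q$ containing $x$, and let $p$ be a vertex of $F$. Then
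$$\operatorname{cone}(Q-x)=\operatorname{cone}(Q-p)+\operatorname{span}(F-p).$$
This cone is generated by at most $2\operatorname{dc}(P)$ vectors, each parallel to an edge at $p$. Its intersection with $L-x$ is mapped onto $\operatorname{cone}(P-v)$ by the linear part of $\pi$. ∎

Walter and Weltge [17] show that the odd-cut polyhedron and the TSP polytope have radial cones of superpolynomial extension complexity. Their direction complexity is therefore superpolynomial as well. For matching this approach fails: by Ventura and Eisenbrand [16], the radial cones at the vertices of $\mathrm{PM}_n$ have formulations of size $O(n^3)$.

Informally, we proceed as follows. Take two matchings that differ on one long cycle. Every odd interval of the cycle is tight for both, so we can travel between their lifts along edges on which these inequalities stay tight. We show that each direction from a small set that is usable in this way also has almost no effect on nearly all *even* intervals. Yet the two matchings cross superlinearly many even intervals a different number of times. The journey must therefore be superlinearly long. On the other hand, all slacks are at most linear in the length of the cycle, and convexity turns this into a nearly linear upper bound.

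## 4. Main Tools

### 4.1 From lifts to affine functions

We begin with the analogue of the factorization step of Yannakakis [18].

**Lemma 1.** *Let $R$ be a polyhedron and $X\subseteq R$ a nonempty finite set. There are a polytope $Q$ with at most $\operatorname{dc}(R)^2$ edge directions and points $x_v\in Q$, $v\in X$, with the following property. For every affine function $\lambda\ge0$ on $R$, there is an affine function $f\ge0$ on $Q$ with $f(x_v)=\lambda(v)$ for all $v\in X$.*

*Proof.* Let $R=\pi(Q_0\cap L)$, where $Q_0$ has $m=\operatorname{dc}(R)$ edge directions. Choose preimages $x_v\in Q_0\cap L$. Since $Q_0$ is pointed, some halfspace containing all $x_v$ meets $Q_0$ in a polytope $Q$.

Each edge of $Q$ either lies in an edge of $Q_0$ or is the intersection of a 2-face of $Q_0$ with the bounding hyperplane. The plane of a 2-face is spanned by two edge directions. So $Q$ has at most $m+\binom m2\le m^2$ edge directions.

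The function $\lambda\circ\pi$ is nonnegative on $Q\cap L$. By linear programming duality, adding a suitable combination of the equations of $L$ makes it nonnegative on all of $Q$. ∎

### 4.2 A comparison inequality

The next lemma involves neither the dimension nor the number of edges.

**Lemma 2.** *Let $f_1,\dots,f_r$ be affine functions that are nonnegative on a polytope $Q$, with linear parts $w_1,\dots,w_r$. Suppose that a vector $w$ satisfies*
$$|w\cdot g|\le\max_j|w_j\cdot g|$$
*for every vector $g$ parallel to an edge of $Q$. Then for all $x,y\in Q$,*
$$\sqrt{|w\cdot(x-y)|}\ \le\ 5\sum_{j=1}^r\sqrt{f_j(x)+f_j(y)} .$$

*Proof.* Put $D=|w\cdot(x-y)|$ and $\bar x=(x+y)/2$. Choose any $\beta_j>0$ with $\beta_j^2\ge f_j(x)+f_j(y)$. Let $\beta=\sum_j\beta_j$, and let $B$ be the box $\prod_j[0,2/\beta_j]$. For $(z,\theta)\in\mathbb R^r\times\mathbb R$ define
$$F(z,\theta)=\max_{u\in Q}\Big(\sum_j z_jw_j+\theta w\Big)\cdot(\bar x-u).$$
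Then $F\ge0$, and
$$F(z,0)\le\beta\quad(z\in B),\qquad F(z,\theta)+F(z,-\theta)\ge|\theta|D.\tag{3}$$
The first inequality holds because $w_j\cdot(\bar x-u)\le f_j(\bar x)\le\beta_j^2/2$. For the second, take $u=x$ in one term and $u=y$ in the other, in the appropriate order.

The function $F$ is the support function of an affine image of $Q$ in $\mathbb R^{r+1}$. Every edge vector $e$ of this image is a multiple of $(w_1\cdot g,\dots,w_r\cdot g,\,w\cdot g)$ for an edge vector $g$ of $Q$. Hence $e_{r+1}^2\le\sum_{j\le r}e_j^2$.

The gradient of $F$ jumps by $e$ across the normal cone of that edge, and this cone is orthogonal to $e$. So the distributional Hessian of $F$ is $\sum_e ee^{\mathsf T}\sigma_e$, with nonnegative measures $\sigma_e$. It follows that
$$\sum_{j=1}^r\partial_j^2F-\partial_\theta^2F\ \ge\ 0.\tag{4}$$

We integrate (4) against a test function. Put
$$p(z)=\min_j\min\{z_j,\ 2/\beta_j-z_j\},\qquad \psi(z,\theta)=\big(p(z)-2|\theta|\big)_+^2,$$
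and let $C=\{\psi>0\}$. The function $p$ is concave and piecewise linear, with $\sum_j(\partial_jp)^2=1$ almost everywhere. For the next three displays we may assume that $F$ is smooth. Indeed, convolution with a nonnegative mollifier preserves (4) and $F\ge0$, and the resulting inequality (5) passes to the limit.

Along a line in the $z_j$ direction, $\psi$ is continuous and piecewise quadratic, and its derivative jumps only downwards. Since $F\ge0$, integrating by parts twice gives
$$\int\psi\sum_j\partial_j^2F\ \le\ 2\int_C F\sum_j(\partial_jp)^2\ =\ 2\int_CF.$$
Along the $\theta$ direction, $\psi$ has second derivative $8$ on $C$ away from $\theta=0$, where its derivative jumps by $-8p(z)$. Thus
$$\int\psi\,\partial_\theta^2F=8\int_CF-8\int_Bp(z)F(z,0)\,dz .$$
By (4),
$$6\int_CF\ \le\ 8\int_Bp(z)F(z,0)\,dz.\tag{5}$$

By (3), the left side of (5) is at least $\frac34D\int_Bp^2$, and the right side is at most $8\beta\int_Bp$. For $z$ uniform in $B$ we have $\mathbb Ep^2\ge(\mathbb Ep)^2$ and
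$$\mathbb Ep=\int_0^\infty\prod_j(1-\beta_j\xi)_+\,d\xi\ \ge\ \int_0^\infty(1-\beta\xi)_+\,d\xi=\frac1{2\beta}.$$
Therefore $D\le\frac{64}3\beta^2\le25\beta^2$. Now let each $\beta_j^2$ decrease to $f_j(x)+f_j(y)$. ∎

### 4.3 Averaging over a fixed partial matching

Let $\Omega\subseteq[n]$ have even size $a$, and let $M_0$ be a perfect matching of $[n]\setminus\Omega$. For a function $g$ on the odd subsets of $[n]$ and an odd set $W\subseteq\Omega$, put
$$\bar g(W)=\mathbb E_O\,g(W\cup O),$$
where $O$ is the union of a uniformly random subset of the edges of $M_0$. Adding $O$ does not change the slack at any perfect matching containing $M_0$.

**Lemma 3.** *Let $k\ge1$ and $4k<a\le n/3$, and let $g$ take values in $[-1,1]$. If $\Omega$ and $M_0$ are chosen uniformly at random, then*
$$\mathbb E_{\Omega,M_0}\,\mathbb E_{\rm odd}\big(\bar g-\bar g^{\le k}\big)^2\ \le\ 4\,(7ka^3/n)^k .$$

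*Proof.* Identify $\Omega$ with $[a]$ by a random ordering. Extend $\bar g$ by zero to the even sets, and write the result as $\sum_T c(T)\chi_T$. Then $c(\Omega\setminus T)=-c(T)$, and $\chi_{\Omega\setminus T}=-\chi_T$ on odd sets. So on odd sets, $\bar g-\bar g^{\le k}$ is the sum of the terms with $k<|T|<a-k$. Hence
$$\mathbb E_{\rm odd}\big(\bar g-\bar g^{\le k}\big)^2\le4\sum_{k<|T|\le a/2}c(T)^2.\tag{6}$$

Fix disjoint pairs $e_1,\dots,e_k\subseteq[a]$. For $W$ disjoint from them, let
$$\Delta(W)=2^{-k}\sum_{I\subseteq[k]}(-1)^{|I|}\,\bar g\Big(W\cup\bigcup_{i\in I}e_i\Big).$$
This is zero for even $W$. For odd $W$, condition on the labelled vertices of $\Omega$ outside the pairs, and on the matching $M^+=M_0\cup\{e_1,\dots,e_k\}$. Then $\Delta(W)$ is the Fourier coefficient at $\{e_1,\dots,e_k\}$ of the fixed function $J\mapsto g(W\cup\bigcup J)$ on the subsets of $M^+$.

The set $\{e_1,\dots,e_k\}$ is a uniformly random $k$-subset of $M^+$, and $|M^+|\ge n/3$. Parseval's identity gives $\mathbb E\,\Delta(W)^2\le(3k/n)^k$.

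The Fourier coefficient of $\Delta$ at a set $S$ disjoint from the pairs is
$$c_{e_1,\dots,e_k}(S)=\sum_{u_1\in e_1,\dots,u_k\in e_k}c(S\cup\{u_1,\dots,u_k\}).$$
Consequently $\mathbb E\sum_Sc_{e_1,\dots,e_k}(S)^2\le(3k/n)^k$.

Now fix disjoint triples $\{u_i,u_i',u_i''\}$, $i\le k$, and let $S$ avoid them. In each triple apply the formal identity
$$2u=(u+u')+(u+u'')-(u'+u'').$$
It expresses $2^kc(S\cup\{u_1,\dots,u_k\})$ as a signed sum of the $3^k$ numbers $c_{e_1,\dots,e_k}(S)$ in which $e_i$ is a pair in the $i$th triple. By the triangle inequality in $L^2$,
$$\mathbb E\sum_Sc(S\cup\{u_1,\dots,u_k\})^2\le(9/4)^k(3k/n)^k .$$
Every $T$ in (6) has the form $S\cup\{u_1,\dots,u_k\}$ for one of the at most $a^{3k}$ systems of triples. Summing over these systems proves the lemma. ∎

### 4.4 Intervals of an alternating cycle

Let $b=2k+2$, let $\ell\ge8$ be even, and let $|\Omega|=a=b\ell^2$. Order $\Omega$, regard the order as cyclic, and cut it into consecutive blocks $A_i$ of size $b$, indexed modulo $\ell^2$.

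Let $W_{ij}=A_{i+1}\cup\dots\cup A_{j-1}$. Call $(i,j)$ *admissible* if the number of blocks in $W_{ij}$ lies in $[\ell^2/2,\ \ell^2/2+\ell)$. There are $\ell^3$ admissible pairs.

Let $\mathcal A$ be the family of sets $W_{ij}\cup S$, where $(i,j)$ is admissible and $S$ is an odd final segment of $A_i$ or an odd initial segment of $A_j$. Its members are odd intervals of the cycle, and $|\mathcal A|\le b\ell^3$.

**Lemma 4.** *Let $P$ have degree at most $k$, and let $1\le s\le\ell^2$ be an integer. Order $\Omega$ uniformly at random. With probability at least $1-2\exp(-s2^{-b})$, all but at most $s^2$ admissible pairs satisfy*
$$|P(W_{ij})|\le2^b\max_{W\in\mathcal A}|P(W)|.$$

*Proof.* Condition on the blocks as sets. Their internal orders remain independent and uniform. Let $\tau=\max_{W\in\mathcal A}|P(W)|$.

For each $j$, let $\mu_j$ be the maximum of $|P(W_{ij}\cup S)|$ over all $i$ with $(i,j)$ admissible and all odd $S\subseteq A_j$. Fix a maximizer. Its set $S$ is an initial segment of $A_j$ with probability at least $2^{-b}$, independently for different $j$. When this happens, $\mu_j\le\tau$.

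Let $J$ consist of $s$ indices with the largest values $\mu_j$. With probability at least $1-\exp(-s2^{-b})$, some $j\in J$ has $\mu_j\le\tau$. Then $\mu_j\le\tau$ for every $j\notin J$.

The function $S\mapsto P(W_{ij}\cup S)$ on the subsets of $A_j$ has degree at most $k<b/2$. By Section 2.3, each of its Fourier coefficients of degree at most $k$ is an average over odd $S$, and so has absolute value at most $\mu_j$. Evaluating at $S=\emptyset$ gives $|P(W_{ij})|\le2^b\mu_j$. The claimed inequality therefore holds whenever $j\notin J$.

The same argument with final segments gives a set $I$ of $s$ indices such that, with the same probability, the inequality holds whenever $i\notin I$. Only pairs in $I\times J$ remain. ∎

### 4.5 The main lemma

**Lemma 5.** *Fix $0<\varepsilon\le1$, let $n$ be even and sufficiently large, and let $0\le\rho\le n^{-\varepsilon}$. Let $Q$ be a polytope with $m$ edge directions. Suppose that there are points $x_M\in Q$ and affine functions $f_U\ge0$ on $Q$ with*
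$$f_U(x_M)=\operatorname{sl}(U,M)+\rho$$
*for all odd sets $U$ and perfect matchings $M$ of $K_n$. Then*
$$m>n^{k/100},\qquad\text{where}\quad k=\Big\lfloor\frac{\varepsilon\ln n}{25\ln\ln n}\Big\rfloor .$$

*Proof.* Suppose that $m\le n^{k/100}$. Let $\ell$ be the largest even integer not exceeding $n^{\varepsilon/10}$, and put
$$b=2k+2,\quad a=b\ell^2,\quad s=\lceil2^b\ln^2n\rceil,\quad r=\lceil9^k\ln^2n\rceil,\quad \Lambda=e(\ln n)^k,\quad\eta=n^{-k/10}.$$
As $n\to\infty$ we have $k\to\infty$, and
$$2^b,\ s,\ r=\ell^{o(1)},\qquad \Lambda\le\ell^{0.4+o(1)},\qquad a\le n^{0.2+o(1)},\qquad m=\exp(o(\ln^2n)).$$

*Choosing the restriction.* Let $w_U$ be the linear part of $f_U$. Represent each edge direction by a vector $g$, and write $g(U)=w_U\cdot g$. All linear functionals below are combinations of the $w_U$, so we may ignore directions with $g(U)=0$ for all $U$. Scale each remaining $g$ so that $\max_U|g(U)|=1$, and let $U_g$ attain this maximum.

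Write $P_g=\bar g^{\le k}$. The bound in Lemma 3 is at most $n^{-k/3}$ for large $n$. Summing over $g$, we can fix $\Omega$ and $M_0$ such that
$$\mathbb E_{\rm odd}(\bar g-P_g)^2\le m\,n^{-k/3}\quad\text{for every }g.\tag{7}$$

*Choosing the cycle.* Order $\Omega$ uniformly at random, and choose independent uniform odd sets $V_1,\dots,V_r\subseteq\Omega$. We claim that with probability $1-o(1)$ the following hold for every $g$.

(C1) $|\bar g(W)-P_g(W)|\le\eta$ for all $W\in\mathcal A\cup\{V_1,\dots,V_r\}$.

(C2) $|P_g(W_{ij})|\le\Lambda\|P_g\|_2$ for all admissible $(i,j)$.

(C3) $\max_{\nu\le r}|P_g(V_\nu)|\ge\|P_g\|_2/2$.

(C4) The conclusion of Lemma 4 holds for $P_g$.

Fewer than $n$ sets occur in these conditions. Each interval among them is a uniformly random subset of $\Omega$ of a fixed size $a/2+y$, with $0\le y\le b\ell$. Since $y^2/a\le b$, the subsets of this size form a fraction at least $a^{-1/2}e^{-O(b)}\ge1/n$ of all subsets. Passing from a uniform set, or a uniform odd set, to such an interval therefore multiplies probabilities by at most $n$.

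By (7) and Markov's inequality, (C1) fails with probability at most
$$m^2n^2\,n^{-k/3}\eta^{-2}=o(1).$$
By (2) with $q=\ln^2n$ and Markov's inequality, (C2) fails with probability at most $mn^2\exp(-\ln^2n)=o(1)$.

Since $4k<a$, the second and fourth moments of $P_g$ are the same over odd sets as over all sets. By (2) with $q=4$ and the Paley–Zygmund inequality, each $V_\nu$ satisfies $|P_g(V_\nu)|\ge\|P_g\|_2/2$ with probability at least $\frac9{16}9^{-k}$. So (C3) fails with probability at most $m\exp(-\frac9{16}\ln^2n)=o(1)$.

Finally, (C4) fails with probability at most $2m\exp(-\ln^2n)=o(1)$. This proves the claim, and we fix an outcome satisfying (C1)–(C4).

*The two matchings.* The edges of the cycle on $\Omega$ alternate between two perfect matchings of $\Omega$. Add $M_0$ to both, obtaining $M$ and $M'$. Since $b$ is even, we may name them so that all edges between consecutive blocks lie in $M'$.

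For odd $W\subseteq\Omega$ let $\bar f_W=\mathbb E_Of_{W\cup O}$, with linear part $\bar w(W)$. These functions are nonnegative on $Q$, and $\bar w(W)\cdot g=\bar g(W)$. Define
$$w=\sum_{(i,j)\text{ admissible}}\bar w^{\le k}(W_{ij}).$$
For odd $W$,
$$\bar w(W)\cdot(x_{M'}-x_M)=|\delta(W)\cap M'|-|\delta(W)\cap M| .$$
The right side has degree at most $2\le k$ in $W$, and it equals $2$ at every $W_{ij}$. Hence
$$w\cdot(x_{M'}-x_M)=2\ell^3.\tag{8}$$

*The comparison.* We have $w\cdot g=\sum_{(i,j)}P_g(W_{ij})$. Using (C2) and (C4), and then (C1) and (C3),
$$\begin{aligned}|w\cdot g|&\le 2^b\ell^3\max_{W\in\mathcal A}|P_g(W)|+s^2\Lambda\|P_g\|_2\\&\le2^b\ell^3\max_{W\in\mathcal A}|\bar g(W)|+2s^2\Lambda\max_\nu|\bar g(V_\nu)|+\eta n\,|g(U_g)| .\end{aligned}$$
The last step uses $2^b\ell^3+2s^2\Lambda\le n$ and $|g(U_g)|=1$. A sum of three terms is at most three times the largest, so Lemma 2 applies to $w$ and the functions
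$$3\cdot2^b\ell^3\,\bar f_W\ \ (W\in\mathcal A),\qquad 6s^2\Lambda\,\bar f_{V_\nu}\ \ (\nu\le r),\qquad3\eta n\,f_{U_g}\ \ (\text{all }g).$$

An odd interval is crossed once by $M$ and once by $M'$. So for $W\in\mathcal A$, the values of $\bar f_W$ at $x_M$ and $x_{M'}$ sum to $2\rho$. The corresponding sum is at most $a$ for $\bar f_{V_\nu}$, and at most $n$ for $f_{U_g}$. Lemma 2 and (8) now give
$$\sqrt{2\ell^3}\ \le\ 5\Big(b\ell^3\sqrt{6\cdot2^b\ell^3\rho}+r\sqrt{6s^2\Lambda a}+m\sqrt{3\eta n^2}\Big).$$
Since $\rho\le\ell^{-10}$, the three terms in parentheses are at most $\ell^{-1/2+o(1)}$, $\ell^{1.2+o(1)}$ and $o(1)$. The left side exceeds $\ell^{1.5}$, a contradiction for large $n$. ∎

## 5. Applications

Throughout this section, $c=10^{-4}$.

### 5.1 The matching polytope

**Theorem 1.** *Fix $0<\varepsilon\le1$, and let $n$ be even and sufficiently large. Let $R\supseteq\mathrm{PM}_n$ be a polyhedron on which $x(\delta(U))\ge1-n^{-\varepsilon}$ for every odd set $U$. Then*
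$$\operatorname{dc}(R)\ge n^{c\varepsilon\ln n/\ln\ln n}.$$
*In particular, $\operatorname{dc}(\mathrm{PM}_n)\ge n^{c\ln n/\ln\ln n}$.*

*Proof.* Apply Lemma 1 to the perfect matchings and the functions $x(\delta(U))-1+n^{-\varepsilon}$. Lemma 5 gives $\operatorname{dc}(R)^2>n^{k/100}$. ∎

Braun and Pokutta [4] ruled out fully polynomial linear relaxation schemes for matching. The same conclusion holds when size is measured by edge directions.

**Corollary 1.** *Let $n$ be even and sufficiently large, and let $P$ be the convex hull of all matchings of $K_n$. Every polytope $R$ with $P\subseteq R\subseteq(1+n^{-2})P$ has $\operatorname{dc}(R)\ge n^{c\ln n/\ln\ln n}$.*

*Proof.* Intersect $R$ with the equations $x(\delta(v))=1$. On this section, every odd $U$ satisfies
$$x(\delta(U))=|U|-2x(E(U))\ge|U|-(1+n^{-2})(|U|-1)\ge1-1/n,$$
where $E(U)$ is the set of edges inside $U$. Apply Theorem 1 with $\varepsilon=1$. ∎

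### 5.2 Uniform comb inequalities

**Theorem 2.** *Fix $0<\varepsilon\le1$. Let $1\le h<t$, and let $N=n/t$ be sufficiently large. If a polyhedron $R\supseteq\mathrm{TSP}_n$ violates no $(h,t)$-uniform comb inequality by more than $N^{-\varepsilon}$, then*
$$\operatorname{dc}(R)\ge N^{c\varepsilon\ln N/\ln\ln N}.$$

*Proof.* We use the subdivided prism of Avis and Tiwary [3, Lemma 1], with its two special matching edges fixed in advance. Let $p=2\lfloor N/2\rfloor-4$. Partition the $n$ vertices into vertical paths indexed by $[p]\cup\{\alpha_1,\dots,\alpha_4\}$. Each path has $t$ vertices, except that the path of $\alpha_1$ also takes all leftover vertices.

Given a perfect matching $M$ of $K_p$, join the bottom ends of the paths according to $M\cup\{\alpha_1\alpha_2,\alpha_3\alpha_4\}$. Then join the top ends to form a tour that uses the top edge $\alpha_1\alpha_3$.

Given an odd set $U\subseteq[p]$, take as teeth the $q=|U|+2$ paths indexed by $U\cup\{\alpha_2,\alpha_4\}$. The handle consists of the lowest $h$ vertices of each tooth and the whole paths of $\alpha_1$ and $\alpha_3$. This comb is $(h,t)$-uniform.

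The tour crosses the boundary of each tooth twice, and that of the handle $q+|\delta(U)\cap M|$ times. Its slack in the comb inequality is therefore $\operatorname{sl}(U,M)$. Apply Lemma 1 to these tours and to the comb slacks increased by $\rho=N^{-\varepsilon}\le p^{-\varepsilon}$. Then apply Lemma 5 with $p$ in place of $n$. ∎

The case $(h,t)=(1,2)$ shows that no relaxation of the TSP with polynomial direction complexity implies the blossom inequalities. This covers the subtour relaxation combined with polynomially many constraint systems, each having polynomially many edge directions, on the original variables or on polynomially many auxiliary ones.

### 5.3 $\mathcal H$-free extension complexity

Let $\mathcal H$ be a set of inequalities valid for a polytope $P$. Delete from the description of $P$ the facet inequalities implied by $\mathcal H$, and call the result $P_{\mathcal H}$. The $\mathcal H$-free extension complexity of $P$ is $\operatorname{xc}(P_{\mathcal H})$ [2].

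**Corollary 2.** *Let $P$ be either $\mathrm{PM}_n$ or, for fixed $1\le h<t$, the subtour relaxation strengthened by all $(h,t)$-uniform comb inequalities. If $\mathcal H$ is valid for some polyhedron $K\supseteq P$, then*
$$\operatorname{xc}(P_{\mathcal H})+\operatorname{dc}(K)\ \ge\ n^{\Omega(\log n/\log\log n)}.$$

*Proof.* The polytope $P$ is the intersection of $P_{\mathcal H}$, the unit cube and $K$. By (1), $\operatorname{dc}(P)\le\operatorname{xc}(P_{\mathcal H})+n^2+\operatorname{dc}(K)$. Now use Theorem 1 or Theorem 2. ∎

### 5.4 The limit of the method

The proof of Lemma 5 applies Lemma 2 to a single pair of matchings. The following proposition shows that such an argument cannot give an exponential bound.

**Proposition 2.** *There is a family $\mathcal G$ of $n^{O(\log n)}$ functions from the odd subsets of $[n]$ to $\{0,1\}$ with the following property. For all perfect matchings $M,M'$ there are reals $\lambda_g$ such that, for every odd $U$,*
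$$\begin{aligned}\sum_{g\in\mathcal G}\lambda_g\,g(U)&=\operatorname{sl}(U,M')-\operatorname{sl}(U,M),\\ \sum_{g\in\mathcal G}|\lambda_g|\,g(U)&\le\operatorname{sl}(U,M')+\operatorname{sl}(U,M).\end{aligned}$$

*Proof.* Let $\mathcal G$ consist of all conjunctions of at most $2\lceil\log_2n\rceil$ conditions of the form $uv\in\delta(U)$.

For each cycle of $M\triangle M'$, build a balanced binary tree whose leaves are its edges in cyclic order. Call a node *odd* if it has an odd number of leaves in $\delta(U)$. The root is even. Any other node represents a path, and is odd exactly when $U$ separates the two ends of that path.

Let each edge of $\delta(U)$ on the cycle climb to its first even ancestor. Exactly two edges reach each node whose children are both odd, and we pair them. The event that two given edges are paired belongs to $\mathcal G$. Give it coefficient $2$ if both edges lie in $M'$, coefficient $-2$ if both lie in $M$, and coefficient $0$ otherwise. This gives the identity.

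Since $|\delta(U)\cap M|$ is odd, at most $\operatorname{sl}(U,M)/2$ pairs lie inside $M$. The same holds for $M'$, which gives the inequality. ∎

If $\mathcal G$ takes the place of the edge directions, the conclusion of Lemma 2 follows by the triangle inequality, for every pair of matchings and all nonnegative combinations of odd set slacks. No contradiction can arise there. Proposition 2 does not, however, construct a polyhedron with these edge directions. Whether $\operatorname{dc}(\mathrm{PM}_n)$ is quasipolynomial or exponential remains open.
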